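# The Error of the Softmax Bellman Operator: Two-Sided Bounds and a Sharp Gap-Free Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-iteration with the softmax Bellman operator need not converge. Its known guarantees are upper bounds, either of order $1/\tau$ in the inverse temperature $\tau$ or exponential in an action gap. We strengthen both kinds. (i) At every state-action pair, iteration and temperature, the error lies between two constant multiples of the loss of an explicit Boltzmann policy. The constants depend only on the discount $\gamma$ and the number of actions $m$, and are optimal up to polynomial factors. (ii) With no assumption on gaps or on the number of states, the error is at most $\tau^{-1}(\log\tau)^{-\theta+\epsilon}$ outside a set of temperatures of logarithmic density zero. The exponent $\theta(m,\gamma)$ is determined by a Rényi channel capacity and cannot be improved.

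## 1. Introduction

Replacing the maximum in the Bellman equation by a softmax average can reduce overestimation, but it can also destroy contraction (Littman, 1996; Asadi & Littman, 2017). Song, Parr and Carin (2019) showed that the iterates still stay near $Q^*$. By part (I) of their main theorem, every limit point lies below $Q^*$, by at most
$$\frac{\gamma(m-1)}{1-\gamma}\max\Big\{\frac1{\tau+2},\frac{2Q_{\max}}{1+e^\tau}\Big\},\qquad Q_{\max}=\frac{R_{\max}}{1-\gamma}.$$
Part (II) asserts exponential decay in $\tau$. The exponent in its proof is a gap between entries of an iterate, which may itself vary with $\tau$.

Later work lowered the constant in the $1/\tau$ bound (Pan et al., 2019; M. Lu et al., 2024) and proved exponential bounds at a fixed point in terms of the smallest optimal gap (N. Lu et al., 2026). Two questions remain. How large is the error in a *given* Markov decision process (MDP)? And when gaps can be arbitrarily small, can one MDP keep an error of order $1/\tau$ as $\tau$ varies?

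We answer the first question up to constant factors, without assuming convergence. The answer to the second is no: a power of $\log\tau$ is gained at almost all temperatures, and we determine that power.

Section 2 fixes notation. Sections 3 and 4 state the two main theorems, and Section 5 explains the exponent. Sections 6–8 give a comparison with mellowmax, related work and open questions. All proofs are in the Supplemental Material.

## 2. Background and Notation

We consider an MDP $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ with finite or countable $\mathcal S$, $m\ge2$ actions, bounded rewards and $\gamma\in(0,1)$. Write $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$, and let $\langle\cdot,\cdot\rangle$ be the inner product, taken over actions unless stated otherwise. For $\tau>0$, let $f_\tau(y)_a=e^{\tau y_a}/\sum_{a'}e^{\tau y_{a'}}$. The standard and softmax Bellman operators are
$$\mathcal TQ=R+\gamma P\max_aQ(\cdot,a),\qquad \mathcal T_{\rm soft}Q=R+\gamma P\langle f_\tau(Q),Q\rangle .$$
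The initial function $Q_0$ is bounded and independent of $\tau$.

**Notation.** Let $Q_k=\mathcal T^kQ_0$ and $Q_\infty=Q^*$. For $k\le\infty$, the gaps are $\Delta_k(s,a)=\max_{a'}Q_k(s,a')-Q_k(s,a)$. They do not depend on $\tau$. The errors studied by Song et al. are
$$D_k=\mathcal T^kQ_0-\mathcal T_{\rm soft}^kQ_0,$$
$$\underline D=\liminf_kD_k=Q^*-\limsup_k\mathcal T^k_{\rm soft}Q_0,\qquad \overline D=\limsup_kD_k=Q^*-\liminf_k\mathcal T^k_{\rm soft}Q_0 .$$
Let $w>0$ solve $we^w=(m-1)/e$, so that $w\le\log m$. Set
$$Z=\frac{\gamma w}{1-\gamma},\qquad \eta=e^{-Z}\Big(1+\frac Z{1-\gamma}\Big)^{-2},\qquad H_m=\sum_{j=1}^m\frac1j .$$
We write $|\cdot|_q$ for vector norms. For functions of $\tau$, we write $\|\varphi\|_p=(\int_0^\infty|\varphi|^p\,d\tau/\tau)^{1/p}$.

## 3. The Softmax Error in a Given MDP

We compare the error with a quantity that requires only the standard iterates and policy evaluation.

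**Definition 1.** Let $\pi_k=f_\tau(Q_k)$ for $k\le\infty$. The *Boltzmann loss* is
$$L_0=0,\qquad L_{k+1}=\gamma P\langle\pi_k,\Delta_k+L_k\rangle,\qquad L_\infty=Q^*-Q^{\pi_\infty}.$$

Thus $L_\infty$ is the value lost by acting with the softmax of $Q^*$. The next lemma describes a single backup. In it, $x$ stands for the scaled gaps and $z$ for the scaled errors.

**Lemma 2.** Let $x\in[0,\infty)^m$ with $\min_ax_a=0$, and let $z\in[0,Z]^m$. Let $\pi\propto e^{-x}$ and $\hat\pi\propto e^{-x-z}$ be probability vectors, and let $\sigma$ be uniform on $\{a:x_a\le1\}$. Put $b=\langle\pi,x\rangle$ and $u=\langle\hat\pi,x+z\rangle$. Then:

(i) $u\le w+\min_a(x_a+z_a)$ and $b\le w$;

(ii) $\langle\pi,e^{-z}(x+z)\rangle\le u\le e^Zb+\langle\pi,z\rangle$;

(iii) $|\langle\pi-\sigma,v\rangle|\le2Zb$ for all $v\in[0,Z]^m$;

(iv) $u\le\tilde b+\langle\sigma,z\rangle$, where $\tilde b=\min\{w+1,\,2e^Zb\}$.

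Part (i) is Lemma 14 of M. Lu et al. (2024). Combined with the induction of Song et al., it gives $0\le D_k\le Z/\tau$. This is our baseline, and we do not claim it as new.

### 3.1. Two-Sided Performance Bound for $\mathcal T_{\rm soft}$

**Theorem 3.** (I) For every MDP, $Q_0$, $\tau>0$ and $k$, at every state-action pair,
$$\eta L_k\le D_k\le e^ZL_k,\qquad \eta L_\infty\le\underline D\le\overline D\le e^ZL_\infty .$$

(II) For all $m,\gamma,\tau$, there is an instance with $\underline D/L_\infty\ge e^Z/(Z+w+1)$ at some pair. There is another with $\overline D/L_\infty\le2e^{-Z}$ at some pair.

So all fixed points and limit points of $\mathcal T_{\rm soft}$ have the same error at each pair, up to factors depending only on $m$ and $\gamma$. These factors are exponential in the horizon, which part (II) shows to be unavoidable.

Theorem 3 also identifies the exponential rate. For $k\le\infty$, consider paths $(s,a),(s_1,a_1),\dots,(s_j,a_j)$ with $1\le j\le k$ and positive transition probabilities, such that
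$$\Delta_{k-i}(s_i,a_i)=0\quad(1\le i<j),\qquad \Delta_{k-j}(s_j,a_j)>0 .$$
Let $\Gamma_k(s,a)$ be the least final gap of such a path. If there is no such path, $L_k(s,a)$ and the error both vanish.

**Corollary 4.** Fix a finite MDP, $Q_0$ and $(s,a)$. Whenever such a path exists, the following hold at $(s,a)$ as $\tau\to\infty$.

(I) $D_k=\Theta(e^{-\tau\Gamma_k})$ for fixed $k$, and $\underline D,\overline D=\Theta(e^{-\tau\Gamma_\infty})$.

(II) $\underline D/L_\infty\to1$ and $\overline D/L_\infty\to1$.

## 4. A Gap-Free Performance Bound

Exponential rates say little when gaps are tiny. The improvement over $1/\tau$ that holds uniformly over all MDPs is governed by the following exponent.

**Definition 5.** For $\vartheta\in[0,1]$ and $q=1/(1-\vartheta)\in[1,\infty]$, let
$$\kappa(\vartheta)=\max_{v\ge0,\ |v|_q=1}\ \sum_{a=1}^m\Big|\Big(\frac{v_j}{j}\Big)_{j=a}^m\Big|_q,\qquad \theta=\max\{\vartheta\in[0,1]:\gamma\kappa(\vartheta)\le1\}.$$

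We have $\kappa(0)=1$ and $\kappa(1)=H_m$. Hence $\theta=1$ exactly when $\gamma H_m\le1$. In general, $\theta\ge\min\{1,\log(1/\gamma)/\log H_m\}>0$ by Lemma A1. For example, when $m=2$,
$$\kappa(1/2)=\max_{0\le y\le1/4}\big(\sqrt{1-3y}+\sqrt y\big)=2/\sqrt3,$$
so $\gamma=\sqrt3/2$ gives $\theta=1/2$.

**Theorem 6.** (I) Let $1\le p<\infty$ satisfy $\gamma\kappa(1/p)<1$. This holds for every $p>1/\theta$. Then for every MDP, $Q_0$ and $(s,a)$, with $D$ equal to $\overline D$ or to any $D_k$,
$$\Big(\int_0^\infty\big[\tau D(s,a)\big]^p\,\frac{d\tau}\tau\Big)^{1/p}\le\frac{\gamma(w+1)\,[2m(Z+2)]^{1/p}}{1-\gamma\kappa(1/p)} .$$

(II) There is $c=c(m,\gamma)>0$ with the following property. For every $N$ and every $h\in[0,\infty)^N$ with $|h|_{1/\theta}\le1$, some finite MDP with rewards in $[-1,0]$ has a pair $(s,a)$ such that, for every $Q_0$,
$$\tau\underline D(s,a)\ge c\,h_t\qquad\text{for all }1\le t\le N\text{ and }\tau\in(e^{t-1},e^t].$$
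In particular, no uniform bound on $\|\tau\underline D(s,a)\|_p$ exists for $p<1/\theta$.

A bound of order $1/\tau$ says that $\tau D$ is bounded, which is the case $p=\infty$. Theorem 6 shows that $\tau D$ is also $p$-integrable for the infinite measure $d\tau/\tau$, and it finds the threshold for $p$. The bound does not involve the rewards, the gaps or the number of states.

**Corollary 7.** All constants below depend only on $m$ and $\gamma$.

(I) For every MDP, $Q_0$, $(s,a)$, $\tau_0>0$ and $\Lambda\ge3$,
$$\frac1\Lambda\int_{\tau_0}^{\tau_0e^\Lambda}\tau\overline D(s,a)\,\frac{d\tau}\tau\le\frac{e\gamma(w+1)[2m(Z+2)]^\theta}{1-\gamma}\cdot\frac{\log\Lambda}{\Lambda^\theta}.$$
For each integer $\Lambda\ge1$, some finite MDP has $\tau\underline D(s,a)\ge c\Lambda^{-\theta}$ throughout $(1,e^\Lambda]$.

(II) For every MDP, $Q_0$, $(s,a)$ and $\epsilon>0$,
$$\overline D(s,a)\le\tau^{-1}(\log\tau)^{-\theta+\epsilon}$$
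for all $\tau>1$ outside a set $E$ with $\int_{E\cap(1,e^\Lambda]}d\tau/\tau=o(\Lambda)$. Conversely, one countable MDP satisfies, for *all* large $\tau$,
$$\underline D(s,a)\ge c'\,\tau^{-1}(\log\tau)^{-\theta}(\log\log\tau)^{-2}.$$

(III) Let $I(n)$ be the supremum of $\int_0^\infty\overline D(s,a)\,d\tau$ over all instances with at most $n$ states. Then
$$I(n)=\begin{cases}O(1),&\gamma H_m<1,\\ \Theta(\log n),&\gamma H_m=1,\\ n^{1-\theta+o(1)},&\gamma H_m>1.\end{cases}$$

## 5. Why a Channel Capacity?

A state creates appreciable scaled error only when one of its gaps is of order $1/\tau$. To sustain error over many temperatures, an MDP must therefore steer the policy to a state whose gap matches $\tau$. In effect, it must estimate $\tau$ from the actions taken.

If $j$ actions have gap at most $1/\tau$, the policy behaves roughly like a uniform choice among them. Each step is thus one use of the channel that maps $j$ to a uniform element of $\{1,\dots,j\}$, and it costs a factor $\gamma$. The quantity $\vartheta^{-1}\log\kappa(\vartheta)$ is the Rényi capacity of order $q$ of this channel (Sibson, 1969). At $\vartheta=\theta<1$, the information gained per step balances the discount.

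## 6. A Comparison with Mellowmax

Theorem 6 separates softmax from the mellowmax operator $\tau^{-1}\log(\frac1m\sum_ae^{\tau y_a})$ of Asadi and Littman (2017), without any gap assumption. Both have worst-case error of order $1/\tau$. In a one-state MDP with a unique best action, however, $\tau$ times the mellowmax error is
$$\frac\gamma{1-\gamma}\log\frac m{\sum_ae^{-\tau\Delta_\infty(s,a)}}\ \longrightarrow\ \frac{\gamma\log m}{1-\gamma}.$$
Its $p$-norm is therefore infinite for every finite $p$.

## 7. Related Work

Pan et al. (2019) proved the bound $\log m/(\tau(1-\gamma))$ for softmax value iteration. M. Lu et al. (2024) found the one-step constant $w$. The closest exponential result is due to N. Lu et al. (2026). They treat finite irreducible average-reward MDPs, under a condition that makes the softmax fixed point unique, and bound its bias by $Ce^{-\tau\Gamma}$, where $\Gamma$ is the smallest positive gap. Theorem 3 concerns discounted MDPs, is two-sided and pointwise, and needs neither uniqueness nor convergence.

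Müller and Cayci (2024) obtained exponential bounds for entropy regularization that match up to polynomial factors. Chen et al. (2023) and Wei (2025) bounded losses of softmax policies. Theorem 3 transfers any bound on $L_\infty$ to the softmax iteration.

Two ideas in the proof of Theorem 6 come from information theory. The upper bound is an operator form of the converse of Arimoto (1973), whose feedback version appears in Polyanskiy and Verdú (2010). The lower bound adapts posterior matching (Horstein, 1963; Shayevitz & Feder, 2011), applied here to a power of the posterior.

## 8. Conclusion and Future Work

We determined the softmax error in each MDP up to constants, together with the exact logarithmic exponent of its gap-free rate. The results concern exact tabular iteration, and the gain from $\theta$ is modest when $\gamma$ is near one. For $\gamma H_m>1$, we leave open the endpoint $p=1/\theta$ and whether the factor $\log\Lambda$ in Corollary 7(I) is needed.

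# Supplemental Material

## A1. Proofs for the Two-Sided Bound

**Proof of Lemma 2.** The argument is valid for any $Z\ge0$.

(i) Let $y=x+z-\min_a(x_a+z_a)$. One coordinate of $y$ is zero, and $(t-w)e^{-t}\le e^{-w-1}$ for all $t$. Hence
$$\sum_a(y_a-w)e^{-y_a}\le-w+(m-1)e^{-w-1}=0,$$
which says $\langle\hat\pi,y\rangle\le w$. Taking $z=0$ gives $b\le w$. Equality holds for $y=(0,w+1,\dots,w+1)$.

(ii) We have $\hat\pi_a=\pi_ae^{-z_a}/\langle\pi,e^{-z}\rangle$, with denominator in $[e^{-Z},1]$. Thus $\pi_ae^{-z_a}\le\hat\pi_a\le e^Z\pi_a$. This gives the lower bound, and also $\langle\hat\pi,x\rangle\le e^Zb$. Since $z$ and $e^{-z}$ have nonpositive covariance under $\pi$, we get $\langle\hat\pi,z\rangle\le\langle\pi,z\rangle$.

(iii) Put $\alpha_a=e^{-x_a}$ and $\alpha'_a=\mathbf 1\{x_a\le1\}$. Considering $x_a\le1$ and $x_a>1$ separately gives $|\alpha_a-\alpha_a'|\le2x_ae^{-x_a}$. Therefore
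$$|\pi-\sigma|_1\le2|\alpha-\alpha'|_1/|\alpha|_1\le4b .$$
Subtracting $Z/2$ from each coordinate of $v$ leaves $\langle\pi-\sigma,v\rangle$ unchanged, and the claim follows.

(iv) By (i), $u\le w+\langle\sigma,x+z\rangle\le w+1+\langle\sigma,z\rangle$. By (ii) and (iii), $u\le(e^Z+2Z)b+\langle\sigma,z\rangle$. Finally, $2Z\le e^Z$. ∎

From now on let $x_k=\tau\Delta_k$, $z_k=\tau D_k$ and $\ell_k=\tau L_k$. Define $b_k,\tilde b_k,\sigma_k,u_k$ state by state as in Lemma 2. Since
$$\tau\,\mathcal T^k_{\rm soft}Q_0(s,\cdot)=\tau\max_aQ_k(s,a)-x_k(s,\cdot)-z_k(s,\cdot),$$
we have
$$z_{k+1}=\gamma Pu_k,\qquad \ell_{k+1}=\gamma P\big(b_k+\langle\pi_k,\ell_k\rangle\big),\qquad z_0=\ell_0=0.\tag{A1}$$
Lemma 2(i) and the identity $\gamma(w+Z)=Z$ give $0\le z_k,\ell_k\le Z$ by induction.

The Bellman equations for $Q^*$ and $Q^{\pi_\infty}$ show that $\ell_\infty=\gamma P(b_\infty+\langle\pi_\infty,\ell_\infty\rangle)$. As $Q_k\to Q^*$ uniformly,
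$$\sup|\ell_{k+1}-\ell_\infty|\le\gamma\sup|\ell_k-\ell_\infty|+o(1).$$
So $\ell_k\to\ell_\infty$ uniformly. The same holds if the recursion for $\ell$ is restarted from any bounded function.

**Proof of Theorem 3.** *Upper bound.* If $z_k\le e^Z\ell_k$, then Lemma 2(ii) and (A1) give
$$z_{k+1}\le\gamma P\big(e^Zb_k+\langle\pi_k,z_k\rangle\big)\le e^Z\ell_{k+1}.$$

*Lower bound.* Put $\beta=1/(1-\gamma)$ and $g(y)=\eta y(1+\beta y)$. We prove the stronger statement $z_k\ge g(\ell_k)$ by induction. It is trivial for $k=0$.

For $y\in[0,Z]$, the choice of $\eta$ gives $g(y)\le Ze^{-Z}$ and $g(y)^2\le\eta y^2$. The function $\psi(t)=te^{-t}$ is unimodal, and $\psi(g(y))\le g(y)\le\psi(Z)$. Hence, whenever $g(y)\le t\le Z$,
$$\psi(t)\ge\psi(g(y))\ge g(y)-g(y)^2\ge\eta y+\eta\gamma\beta y^2,\tag{A2}$$
where we used $\beta-1=\gamma\beta$.

Fix $(s,a)$. Draw $s'\sim P(\cdot|s,a)$ and $a'\sim\pi_k(\cdot|s')$, and put $X=\mathbb E\,x_k(s',a')$ and $Y=\mathbb E\,\ell_k(s',a')$. Lemma 2(ii), (A2) and Jensen's inequality give
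$$z_{k+1}(s,a)\ge\gamma\big[e^{-Z}X+\eta Y+\eta\gamma\beta Y^2\big].$$
On the other hand, $\ell_{k+1}(s,a)=\gamma(X+Y)\le Z$, so $\gamma(X+2Y)\le2Z$. Thus
$$\begin{aligned}g(\ell_{k+1}(s,a))&=\gamma\eta\big[X+Y+\gamma\beta Y^2+\gamma\beta X(X+2Y)\big]\\&\le\gamma\big[\eta(1+2\beta Z)X+\eta Y+\eta\gamma\beta Y^2\big].\end{aligned}$$
Since $\eta(1+2\beta Z)\le e^{-Z}$, the induction closes. Letting $k\to\infty$ completes part (I).

*Part (II).* By rescaling rewards, assume $\tau=1$. A *sink* is an absorbing state with zero rewards.

For the first instance, action 1 at $s$ is a self-loop with reward $0$. All other actions lead to a sink with reward $-(Z+w+1)$. Let $Q_0$ equal $Q^*$, except that $Q_0(s,1)=-Z$. By the equality case of Lemma 2(i), the softmax average at $s$ is $-Z-w$. So $Q_0$ is a fixed point of $\mathcal T_{\rm soft}$, and $\underline D(s,1)=Z$. Meanwhile,
$$L_\infty(s,1)\le\frac\gamma{1-\gamma}(m-1)(Z+w+1)e^{-Z-w-1}=Z(Z+w+1)e^{-Z}.$$

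For the second instance, let $s_1$ be absorbing with rewards $(0,-w-1,\dots,-w-1)$, and let all other rewards be zero. At $s_2$, action 1 leads to $s_1$ and the other actions lead to a sink. At $s_3$, every action leads to $s_2$. Take $Q_0=Q^*$. Both $z_k(s_2,\cdot)$ and $\ell_k(s_2,\cdot)$ converge to $(Z,0,\dots,0)$. Hence
$$\overline D(s_3,a)=\frac{\gamma Ze^{-Z}}{m-1+e^{-Z}},\qquad L_\infty(s_3,a)=\frac{\gamma Z}m,$$
and the ratio is at most $2e^{-Z}$. ∎

**Proof of Corollary 4.** (I) Unrolling Definition 1 gives
$$L_k(s,a)=\sum_{j=1}^k\gamma^j\,\mathbb E\,\Delta_{k-j}(s_j,a_j),\qquad a_j\sim\pi_{k-j}(\cdot|s_j).$$
An action with gap $\Delta$ has probability between $e^{-\tau\Delta}/m$ and $e^{-\tau\Delta}$. A path attaining $\Gamma_k$ therefore contributes $\Omega(e^{-\tau\Gamma_k})$. Conversely, the first positive gap on any path is at least $\Gamma_k$. So the probability of meeting a positive gap by step $j$ is at most $jme^{-\tau\Gamma_k}$. The gaps are bounded and $\sum_jj\gamma^j<\infty$, so $L_k=\Theta(e^{-\tau\Gamma_k})$. Now apply Theorem 3.

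(II) Let $Z'=2e^Z\max\ell_\infty>0$, which tends to $0$ by (I). For fixed $\tau$, there is $k_0$ such that $z_k,\ell_k\le Z'$ for all $k\ge k_0$. The two inductions above use $Z$ only as such an upper bound. Repeat them from $k_0$ with $Z'$ in place of $Z$. Restart the recursion for $\ell$ at $z_{k_0}$ for the upper bound, and at $0$ for the lower bound. The latter sequence stays below $\ell_k\le Z'$, and both converge to $\ell_\infty$. Thus
$$e^{-Z'}(1+\beta Z')^{-2}L_\infty\le\underline D\le\overline D\le e^{Z'}L_\infty .\qquad∎$$

## A2. Proofs for the Gap-Free Upper Bound

**Lemma A1.** The function $\kappa$ is continuous and log-convex on $[0,1]$. Consequently $\kappa(\vartheta)\le H_m^\vartheta$, and
$$1-\gamma\kappa(\vartheta)\ge(1-\gamma)(1-\vartheta/\theta)\qquad(0\le\vartheta\le\theta).$$
If $\theta<1$, then $\gamma\kappa(\theta)=1$.

*Proof.* On $\mathbb R^m$, the norms $|\cdot|_q$ and $|\cdot|_{q'}$ differ by a factor of at most $m^{|1/q-1/q'|}$. This gives continuity, and hence the last claim. With $r=1-\vartheta>0$ and $\lambda_j=v_j^q$,
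$$\kappa(\vartheta)=\max_\lambda\sum_a\Big(\sum_{j\ge a}\lambda_jj^{-1/r}\Big)^r,$$
where $\lambda$ ranges over probability vectors. The logarithm of each nonzero summand is the perspective of the convex function $t\mapsto\log\sum_{j\ge a}\lambda_jj^{-t}$, so it is convex in $r$. Sums and maxima preserve log-convexity.

Since $\kappa(0)=1$, we obtain $\kappa(\vartheta)\le\kappa(1)^\vartheta$. For $\vartheta\le\theta$, we also obtain
$$\gamma\kappa(\vartheta)\le\gamma\,\kappa(\theta)^{\vartheta/\theta}\le\gamma^{1-\vartheta/\theta}\le1-(1-\gamma)(1-\vartheta/\theta).\qquad∎$$

**Lemma A2.** Fix gaps $0=\delta_1\le\dots\le\delta_m$, and define $\sigma(\tau)$ and $\tilde b(\tau)$ from $x=\tau\delta$. For $1\le p<\infty$ and measurable functions $\zeta_1,\dots,\zeta_m\ge0$ of $\tau$,
$$\|\tilde b\|_p\le C_p:=(w+1)[2m(Z+2)]^{1/p},\qquad \|\langle\sigma,\zeta\rangle\|_p\le\kappa(1/p)\max_a\|\zeta_a\|_p .$$

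*Proof.* Let $G=2e^Z$ and $\phi(t)=\min\{1,Gt,G/t\}$, with $\phi(0)=0$. We have $b\le\sum_ax_ae^{-x_a}$ and $te^{-t}\le\min\{t,1/t\}$. Hence
$$\tilde b\le(w+1)\min\Big\{1,\sum_a\phi(\tau\delta_a)\Big\}.\tag{A3}$$
Since $\int_0^\infty\phi(t)\,dt/t=2+2\log G\le2(Z+2)$, the first bound follows.

For the second, let $q$ be conjugate to $p$ and take $\varphi\ge0$ with $\|\varphi\|_q=1$. Let $B_j$ be the set of $\tau$ for which exactly $j$ actions satisfy $\tau\delta_a\le1$. On $B_j$ we have $\sigma_a=\mathbf 1\{a\le j\}/j$. Put $v_j=\|\varphi\mathbf 1_{B_j}\|_q$, so that $|v|_q=1$. Hölder's inequality gives
$$\int\varphi\,\langle\sigma,\zeta\rangle\frac{d\tau}\tau\le\sum_a\|\varphi\sigma_a\|_q\|\zeta_a\|_p=\sum_a\Big|\Big(\frac{v_j}j\Big)_{j\ge a}\Big|_q\|\zeta_a\|_p .$$
The right side is at most $\kappa(1/p)\max_a\|\zeta_a\|_p$. Take the supremum over $\varphi$. ∎

**Proof of Theorem 6(I).** By Lemma A1, the hypothesis holds for $p>1/\theta$. By Lemma 2(iv),
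$$z_{k+1}\le\gamma P\big(\tilde b_k+\langle\sigma_k,z_k\rangle\big).$$
The gaps $\Delta_k$ do not depend on $\tau$, so Lemma A2 applies at each state after sorting its actions. Let $A_k=\sup_{s,a}\|z_k(s,a)\|_p$. Minkowski's inequality gives
$$A_{k+1}\le\gamma\big(C_p+\kappa(1/p)A_k\big),\qquad A_0=0,$$
which proves the claim for $D_k$.

Now let $\bar z=\tau\overline D$. Exclude the countably many $\tau$ for which $\tau\Delta_\infty(s,a)=1$ at some pair. For every other $\tau$ and each state, $\sigma_k=\sigma_\infty$ for large $k$, and $\tilde b_k\to\tilde b_\infty$. All terms are bounded, so the reverse Fatou lemma yields
$$\bar z\le\gamma P\big(\tilde b_\infty+\langle\sigma_\infty,\bar z\rangle\big).\tag{A4}$$
For $T>1$, the number $A=\sup_{s,a}\|\bar z(s,a)\mathbf 1_{[1/T,T]}\|_p$ is finite because $\bar z\le Z$. By (A4) and Lemma A2, $A\le\gamma(C_p+\kappa(1/p)A)$. Solve for $A$ and let $T\to\infty$. ∎

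## A3. Proofs for the Gap-Free Lower Bound

In all MDPs constructed below, rewards are nonpositive and action 1 has reward zero. Hence $V^*=0$ and $\Delta_\infty=-R$. We call the interval $(e^{t-1},e^t]$ *cell $t$*.

A *query state* has integer thresholds $t_2\ge\dots\ge t_m\ge1$ and rewards $R(s,a)=-e^{-t_a}$ for $a\ge2$. It *marks* the cells $t_2,\dots,t_m$. All other states have zero rewards. For $\tau$ in cell $t$, the policy $\sigma=\sigma_\infty$ at a query state is uniform on
$$\{1\}\cup\{a\ge2:t\le t_a\}.$$
So $\sigma$ depends on $\tau$ only through $t$.

**Lemma A3.** Start from $(s,a)$, follow $\sigma$, and let $M(t)=\mathbb E\sum_{j\ge1}\gamma^j\mathbf 1\{s_j\text{ marks }t\}$. For every $Q_0$ and every $\tau$ in cell $t$,
$$\tau\underline D(s,a)\ge c_0M(t),\qquad c_0=\frac\eta{4m(1+2Z)} .$$

*Proof.* Let $F$ be the bounded solution of $F=\gamma P(b_\infty+\langle\sigma,F\rangle)$. Then $0\le F\le Z$. By Lemma 2(iii),
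$$F\le\gamma P\big((1+2Z)b_\infty+\langle\pi_\infty,F\rangle\big).$$
Iterating gives $F\le(1+2Z)\ell_\infty$. A state that marks $t$ has a scaled gap $x\in(1/e,1]$, so $b_\infty\ge xe^{-x}/m\ge1/(4m)$ there. Thus $F(s,a)\ge M(t)/(4m)$. Apply Theorem 3. ∎

The next lemma is the posterior matching step. Its rounding error is charged to the marked cells.

**Lemma A4.** Suppose $\theta<1$, and let $q=1/(1-\theta)$. For each $\mu\in[0,\infty)^N$ there are thresholds in $\{1,\dots,N\}$ such that
$$|\mu|_q\le\sum_a|\gamma\mu\sigma_a|_q+m\sum_{t\text{ marked}}\mu(t).$$
Here $\mu\sigma_a$ is the pointwise product as a function of $t$.

*Proof.* Let $v$ attain $\kappa(\theta)=1/\gamma$. Extend $\mu$ to $(0,N]$ by $\bar\mu(y)=\mu(\lceil y\rceil)$. Choose $N=y_1\ge y_2\ge\dots\ge y_{m+1}=0$ with
$$\int_{y_{j+1}}^{y_j}\bar\mu^q\,dy=v_j^q\,|\mu|_q^q .$$
Put $\bar\sigma_a=\mathbf 1\{a\le j\}/j$ on $(y_{j+1},y_j]$. By the choice of $v$,
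$$\sum_a\|\bar\mu\bar\sigma_a\|_{L^q(0,N)}=|\mu|_q/\gamma .$$
Take $t_a=\max\{1,\lceil y_a\rceil\}$ for $a\ge2$. If $t$ is unmarked and $y\in(t-1,t]$, then $y\le y_a$ if and only if $t\le t_a$. So $\bar\sigma_a(y)=\sigma_a(t)$ there. On marked cells the two differ by at most one. The triangle inequality gives
$$\|\bar\mu\bar\sigma_a\|_{L^q(0,N)}\le|\mu\sigma_a|_q+\sum_{t\text{ marked}}\mu(t).$$
Sum over $a$ and multiply by $\gamma$. ∎

**Proof of Theorem 6(II).** If $\theta=1$, let the initial state move with probability $h_t$ to a query state marking $t$. Send all remaining transitions to a sink. Then $M(t)\ge\gamma h_t$, and Lemma A3 applies.

Suppose $\theta<1$, and let $K=\lceil\log(2N)/\log(1/\gamma)\rceil$. A *tree* has a query state for each word $\nu$ of length less than $K$ over $\{1,\dots,m\}$, with thresholds in $\{1,\dots,N\}$. Action $a$ leads from $\nu$ to $\nu a$. Words of length $K$ are identified with a sink. There are finitely many trees.

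For $\tau$ in cell $t$, let $\omega_\nu(t)$ be $\gamma^{|\nu|}$ times the probability that $\sigma$ follows the word $\nu$ from the root. Define
$$\Phi(t)=\sum_{|\nu|<K}\omega_\nu(t)\,\mathbf 1\{\nu\text{ marks }t\}.$$

Given $\mu\ge0$, build a tree from the root down, applying Lemma A4 to $\mu\omega_\nu$ at each node $\nu$. We have $\omega_{\nu a}=\gamma\omega_\nu\sigma_a$, so the resulting inequalities telescope. Using $\sum_{|\nu|=K}\omega_\nu(t)=\gamma^K$, we get
$$|\mu|_q\le m\sum_t\mu(t)\Phi(t)+\sum_{|\nu|=K}|\mu\omega_\nu|_q\le m\sum_t\mu(t)\Phi(t)+\gamma^K|\mu|_1 .$$
Moreover, $\gamma^K|\mu|_1\le\gamma^KN|\mu|_q\le|\mu|_q/2$. By Hölder's inequality,
$$\sum_t\mu(t)\Phi(t)\ge\frac{|\mu|_q}{2m}\ge\frac1{2m}\sum_t\mu(t)h_t .$$

Such a tree exists for every probability vector $\mu$. By the minimax theorem for finite games, some distribution over trees satisfies
$$\mathbb E\,\Phi(t)\ge\frac{h_t}{2m}\qquad\text{for all }t\le N.\tag{A5}$$
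Let the initial state move to the root of a tree drawn from this distribution. Then $M(t)\ge\gamma h_t/(2m)$, and Lemma A3 gives the claim with $c=c_0\gamma/(2m)$.

In either case, $h\equiv N^{-\theta}$ gives $\|\tau\underline D(s,a)\|_p\ge cN^{1/p-\theta}$, which is unbounded for $p<1/\theta$. ∎

## A4. Proof of Corollary 7

**Part (I).** Let $B$ have $d\tau/\tau$-measure at most $\Lambda$, where $\Lambda\ge3$. Set $1/p=\theta(1-1/\log\Lambda)$. Then $\Lambda^{-1/p}\le e\Lambda^{-\theta}$, and Lemma A1 gives $1-\gamma\kappa(1/p)\ge(1-\gamma)/\log\Lambda$. By Hölder's inequality and Theorem 6(I),
$$\int_B\bar z(s,a)\frac{d\tau}\tau\le\Lambda^{1-1/p}\|\bar z(s,a)\|_p\le\frac{e\gamma(w+1)[2m(Z+2)]^\theta}{1-\gamma}\,\Lambda^{1-\theta}\log\Lambda.\tag{A6}$$
This proves the upper bound. The lower bound is Theorem 6(II) with $N=\Lambda$ and $h\equiv N^{-\theta}$.

**Part (II).** We may assume $\epsilon<\theta$. Choose $p$ with $1/\theta<p<1/(\theta-\epsilon)$. A violation at $\tau\in(1,e^\Lambda]$ forces $\bar z(s,a)>\Lambda^{-(\theta-\epsilon)}$. By Markov's inequality and Theorem 6(I), such $\tau$ have measure $O(\Lambda^{p(\theta-\epsilon)})=o(\Lambda)$.

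For the converse, take the MDPs built in Section A3 for $N=2^i$ and $h\equiv2^{-i\theta}$, for all $i\ge1$. Mix their initial transitions with weights proportional to $i^{-2}$. The function $M$ mixes linearly. Lemma A3 with $i=\lceil\log_2\log\tau\rceil$ gives the stated bound.

**Part (III), upper bounds.** If $\gamma H_m<1$, use Theorem 6(I) with $p=1$. Otherwise, for $n\ge2$, let
$$B=\{\tau:\ (nG)^{-1}\le\tau\Delta_\infty(s,a)\le nG\text{ for some }(s,a)\}.$$
Its measure is at most $\Lambda=2nm\log(nG)$. By (A3) and (A4), for almost every $\tau$,
$$\max\bar z\le\frac{\gamma(w+1)}{1-\gamma}\sum_{s,a}\phi\big(\tau\Delta_\infty(s,a)\big).$$
Outside $B$, each summand has $d\tau/\tau$-integral at most $2/n$. So the complement of $B$ contributes $O(1)$. Applying (A6) on $B$ gives
$$I(n)=O\big((n\log n)^{1-\theta}\log n\big).$$

**Part (III), lower bound for $\gamma H_m=1$.** Take a tree of any depth $K$, and assign the cells $1,\dots,m^K$ to its root. A node assigned the block $t_0+1,\dots,t_0+mJ$ uses thresholds $t_a=t_0+(m-a+1)J$. Its child $a$ is assigned the cells
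$$t_0+(m-a)J<t\le t_0+(m-a+1)J,$$
on which $\sigma_a=1/a$. Thus $\omega_\nu=\prod_i(\gamma/\nu_i)$ on the block of $\nu$, and $\nu$ marks a cell in that block. It follows that
$$\sum_t\Phi(t)\ge\sum_{i=0}^{K-1}(\gamma H_m)^i=K .$$
Add an initial state leading to the root. Each cell has measure one, so Lemma A3 gives $I(m^K+2)\ge c_0\gamma K$.

**Part (III), lower bound for $\gamma H_m>1$.** Fix $N\ge2$, and take the distribution in (A5) for $h\equiv N^{-\theta}$. Its trees have depth $K=O(\log N)$. We turn it into a finite *router* with $N$ exits.

The entry state draws a tree. It also draws a depth $i\in\{0,\dots,K-1\}$ and an index $a\in\{2,\dots,m\}$, uniformly and independently. The process then moves through a copy of the tree reserved for that draw. Instead of entering a node $\nu$ of depth $i$, it leaves through exit $t_a(\nu)$. For $\tau$ in cell $t$, the discounted probability of leaving through exit $t$ is at least
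$$\frac{\gamma\,\mathbb E\,\Phi(t)}{mK}\ge\rho:=\frac{\gamma N^{-\theta}}{2m^2K}.$$

Replacing each threshold $t_a$ by $t_0+Jt_a$ gives the same guarantee for $N$ consecutive blocks of $J$ cells. Nest such routers to depth $d$, attaching to each exit a router for the corresponding block. At the final exit for cell $t$, attach a query state that marks $t$ and leads to a sink. Add an initial state leading to the top router.

This MDP has $O_N(N^d)$ states, and $M(t)\ge\gamma\rho^d$ for all $t\le N^d$. Lemma A3 gives $\int_0^\infty\underline D\,d\tau\ge c_0\gamma(N\rho)^d$. Since $I$ is nondecreasing,
$$\liminf_{n\to\infty}\frac{\log I(n)}{\log n}\ge\frac{\log(N\rho)}{\log N}.$$
The right side tends to $1-\theta$ as $N\to\infty$. ∎
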